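# The Limits of Variance-Preserving Forward Vertex Conditions on Directed Metric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Square-root weighting at confluences gives a directed Ornstein–Uhlenbeck field constant variance on a tree. We determine how far this extends when any positive, stable forward vertex condition is allowed. Constant variance is attainable if and only if the directed metric graph is acyclic or Eulerian. On every graph, any prescribed positive weights can be rescaled at the vertices so that the variance varies by a factor of at most two, and this constant is optimal. We also treat moving averages with Matérn kernels of every other order $\alpha>1/2$, under the same vertex conditions. For these fields, constant variance is attainable if and only if the graph is a single directed cycle or has at most one directed walk between any two edges, and no finite factor suffices for all graphs.

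**Keywords:** directed metric graphs, Eulerian graphs, Gaussian processes, marginal variance, Matérn covariance, tail-up models.

## 1 Introduction

A spatial model for a river or road network should let dependence follow the flow without making some locations more variable as a side effect. The tail-up models of Ver Hoef et al. (2006) and Ver Hoef and Peterson (2010) achieve this on trees by weighting the branches of each confluence by square roots of flow proportions. Many networks are not trees: river channels split and rejoin, and roads form directed cycles.

Bolin et al. (2026) defined fields on a general directed metric graph $\Gamma$ through
$$(\kappa+\partial_\Gamma)(\tau u)=\dot W,$$
with forward vertex conditions that express outgoing values as linear combinations of incoming ones. Their Corollary 3 shows that the square-root condition $K_2$ preserves the variance on directed trees. Their Example 1 shows that it can be ill posed when there are cycles. They also propose smoother directed fields as a further problem.

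Other constructions on general networks use different models. For undirected graphs, Bolin et al. (2025) divide a Whittle–Matérn field by its standard deviation, which makes $\tau$ vary in space, and Bolin and Simas (2026) construct isotropic covariances. Both have constant variance. Marchesin et al. (2026) extend moving averages to directed networks by letting a Markov chain choose the route at each split. The closest impossibility result that we know is the incompatibility of isotropy and the Markov property on certain graphs with cycles (Bolin et al., 2023). Constant variance is a much weaker requirement than isotropy.

The goal of this work is to find out how much of the result for trees can be recovered by choosing better vertex coefficients. We allow them to depend on $\kappa$ and on the entire graph. We require only that they are positive and that the feedback around cycles is stable. Besides the first-order model, $\alpha=1$, we consider its moving-average analogues of every Matérn order $\alpha>1/2$. The answers are as follows, where *braid-free* means that there is at most one directed walk between any two edges.

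| | $\alpha=1$ | $\alpha\ne1$ |
|---|---|---|
| Graphs that admit constant variance | acyclic or Eulerian (Theorem 1) | braid-free or a directed cycle (Theorem 2) |
| Best ratio of largest to smallest variance, supremum over graphs | $2$ (Theorems 3 and 4) | $\infty$ (Theorem 4) |

The obstruction is a conservation law. Feedback adds variance to each edge, and the constant parts of these additions form a circulation. They can therefore agree only if they vanish or if all vertices are balanced. For $\alpha\neq1$, a correlation inequality also excludes channels that split and rejoin.

Section 2 introduces the models and Section 3 derives the variance identity and the correlation inequality. Section 4 classifies the graphs that admit constant variance, and Section 5 determines the optimal variance ratio. Proofs are collected in Appendix A.

## 2 Directed metric graphs and directed fields

### 2.1 Directed metric graphs

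Throughout, $\Gamma=(\mathcal V,\mathcal E)$ is a finite connected directed metric graph with edge lengths $0<\ell_e<\infty$. Loops and parallel edges are allowed. A source is a vertex without incoming edges. As in Bolin et al. (2026), each source has exactly one outgoing edge. The set of these edges is $\mathcal E_-$, and it may be empty. Fields are indexed by the pairs $(e,t)$, $0\le t\le\ell_e$, so edge ends at a common vertex may carry different values.

A *walk* from $f$ to $e$ is a sequence of edges $\omega=(e_0,\dots,e_k)$, $k\ge0$, with $e_0=f$, $e_k=e$ and $\operatorname{head}(e_{i-1})=\operatorname{tail}(e_i)$. Its length is $|\omega|=\ell_{e_0}+\dots+\ell_{e_{k-1}}$. It is *closed* if $k\ge1$ and $e_0=e_k$. The graph is

- *acyclic* if it has no closed walk;
- *braid-free* if there is at most one walk from $f$ to $e$ for all edges $f,e$;
- *Eulerian* if every vertex has equal in- and out-degree;
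- a *directed cycle* if all in- and out-degrees equal one.

Directed trees are braid-free, and braid-free graphs are acyclic. Eulerian graphs are strongly connected and have no sources.

### 2.2 Vertex conditions and the first-order model

A *forward condition* is a real matrix $B=(B_{ef})_{e,f\in\mathcal E}$ with $B_{ef}=0$ unless $\operatorname{tail}(e)=\operatorname{head}(f)$. Fix $\kappa,\tau>0$ and put $\sigma^2=(2\kappa\tau^2)^{-1}$. The first-order model is
$$
\begin{aligned}
du_e(t)&=-\kappa u_e(t)\,dt+\tau^{-1}dW_e(t), && e\in\mathcal E,\\
u_e(0)&=\textstyle\sum_f B_{ef}\,u_f(\ell_f), && e\notin\mathcal E_-,\\
u_e(0)&\sim\mathsf N(0,\sigma^2), && e\in\mathcal E_-,
\end{aligned}\tag{1}
$$
with independent standard Brownian motions and source values. Any other source variance would give a nonconstant variance on the source edge.

Let $A=\operatorname{diag}(e^{-\kappa\ell_e})$ and $M=BA$. If $I-M$ is invertible, then (1) has a unique solution, which is centred Gaussian (Bolin et al., 2026, Proposition 3).

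**Definition 1.** A forward condition is *positive* if $B_{ef}>0$ whenever $\operatorname{tail}(e)=\operatorname{head}(f)$. It is *stable* if the spectral radius satisfies $\rho(M)<1$. It is *mixing* if edges with the same tail have equal rows in $B$.

Positivity says that no connection in the network is cut or has its sign reversed. Stability is automatic on acyclic graphs. Given flow proportions $p_f>0$ that sum to one over the edges entering each vertex, the conditions $K_1$ and $K_2$ are $B_{ef}=p_f$ and $B_{ef}=\sqrt{p_f}$. Both are positive and mixing.

Give a walk the weight $w(\omega)=\prod_{i=1}^kB_{e_ie_{i-1}}$. For a positive stable condition, define
$$G=(I-M)^{-1},\qquad C=G-I,\qquad\text{so that}\qquad G_{ef}=\sum_{\omega:f\to e}w(\omega)e^{-\kappa|\omega|}.\tag{2}$$

### 2.3 Fields of general order

For $\alpha>1/2$, let $g(x)=k_\alpha x^{\alpha-1}e^{-\kappa x}$ for $x>0$ and $g(x)=0$ otherwise, where $k_\alpha>0$ is chosen so that $\int g^2=1$. This is a multiple of the Green function of $(\kappa+d/dx)^\alpha$ on the line. Its autocorrelation
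$$m_\alpha(l)=\int g(x)g(x+l)\,dx>0$$
is the Matérn correlation with smoothness $\alpha-1/2$.

Following the tail-up construction, we run this kernel upstream along every walk. Put $I_f=[0,\ell_f]$ for $f\notin\mathcal E_-$. For $f\in\mathcal E_-$ put $I_f=(-\infty,\ell_f]$, which makes the inflow stationary. The *directed field of order $\alpha$* is
$$u_e(t)=\sigma\sum_f\int_{I_f}H_{ef}(t-s)\,dW_f(s),\qquad H_{ef}(x)=\sum_{\omega:f\to e}w(\omega)\,g(x+|\omega|).\tag{3}$$
All our statements for $\alpha\ne1$ concern this field.

**Lemma 1.** *Let $B$ be positive and stable. Then each $H_{ef}$ is square integrable on $(-\max_z\ell_z,\infty)$ and real analytic on $(0,\infty)$. The field (3) satisfies the second line of (1), and for $\alpha=1$ it is the solution of (1).*

We write
$$V_e(t)=\sigma^{-2}\operatorname{Var}u_e(t),\qquad \mathcal R(u)=\frac{\sup_{e,t}V_e(t)}{\inf_{e,t}V_e(t)},$$
with $\mathcal R(u)=\infty$ if the infimum is zero. Constant variance means that $\mathcal R(u)=1$.

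### 2.4 What the standard conditions do

Neither $K_1$ nor $K_2$ controls $\mathcal R$, even for $\alpha=1$ on acyclic graphs. If $n$ source edges merge with equal proportions, $K_1$ gives the outgoing value $V=1/n$.

For $K_2$, let a channel split into two edges of length $\ell$ that rejoin with equal proportions, and put $a=e^{-\kappa\ell}$. Passing through this braid changes $V$ to $2a^2V+1-a^2$. Along a chain of braids with $2a^2>1$, the variance grows exponentially.

## 3 The marginal variance

### 3.1 A conservation law

Let $\Pi$ be the diagonal projection onto the coordinates in $\mathcal E\setminus\mathcal E_-$, and define
$$\Delta=BB^\top-\Pi,\qquad q_e(x)=\bigl(H(x)\Delta H(x)^\top\bigr)_{ee},\qquad \varphi_e=\sum_{\omega:e\to e\text{ closed}}w(\omega)\,m_\alpha(|\omega|).$$

**Proposition 1.** *Let $\alpha>1/2$ and let $B$ be positive and stable. Then*
$$V_e(t)=1+2\varphi_e+\int_t^\infty q_e(x)\,dx,\qquad 0\le t\le\ell_e.\tag{4}$$
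*Moreover, $\varphi$ is a circulation:*
$$\sum_{e:\operatorname{head}(e)=v}\varphi_e=\sum_{e:\operatorname{tail}(e)=v}\varphi_e,\qquad v\in\mathcal V.\tag{5}$$

The mechanism behind (5) is the one that makes the edge counts of Markov loops Eulerian (Le Jan, 2015). The last term of (4) is analytic in $t$ and vanishes at infinity, so it cannot compensate for differences between the constants $\varphi_e$.

**Corollary 1.** *Under the assumptions of Proposition 1, the variance is constant if and only if every $q_e$ vanishes on $(0,\infty)$ and $\varphi_e$ does not depend on $e$. In that case $\Gamma$ is acyclic or Eulerian.*

### 3.2 A correlation inequality

Put $X=G\Delta G^\top$ and $\Lambda=\operatorname{diag}(\Lambda_e)$, where $\Lambda_e=e^{2\kappa\ell_e}-1$. These matrices do not depend on $\alpha$. They describe the first-order field, but they will also govern the other orders.

**Lemma 2.** *Let $\alpha=1$ and let $B$ be positive and stable. The vector $\eta=(u_e(0))_e$ has covariance $\sigma^2\Sigma$, where*
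$$\Sigma=G(I-\Pi)G^\top+C\Lambda C^\top=G+G^\top-I+X.\tag{6}$$
*Furthermore,*
$$V_e(t)=1+2C_{ee}+X_{ee}\,e^{-2\kappa t}.\tag{7}$$

Let $y_e$ be row $e$ of the block matrix $[\,G(I-\Pi),\ C\Lambda^{1/2}\,]$, so that $\Sigma_{ef}=\langle y_e,y_f\rangle$.

**Proposition 2.** *Let $B$ be positive and stable, and suppose that $X$ has zero diagonal. Then all entries of $X$ are nonnegative. More precisely, let $e\ne f$, $h=G_{ef}/G_{ff}$ and $h'=G_{fe}/G_{ee}$. Then $y_e-hy_f$ and $y_f-h'y_e$ have nonnegative coordinates, and*
$$(1+hh')X_{ef}\ \ge\ \langle y_e-hy_f,\ y_f-h'y_e\rangle.\tag{8}$$

Thus, if the first-order variance is constant along each edge, then $\Sigma_{ef}\ge G_{ef}+G_{fe}$ for $e\neq f$. The covariance dominates the sum of the transfer factors in the two directions, even though on a cyclic graph both are produced by the same noise.

## 4 Networks that admit constant variance

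### 4.1 The first-order model

**Theorem 1.** *Let $\alpha=1$ and $\kappa>0$. There is a positive stable forward condition on $\Gamma$ with constant variance if and only if $\Gamma$ is acyclic or Eulerian. In both cases the condition can be chosen to be mixing.*

The criterion involves neither $\kappa$ nor the edge lengths. It excludes every network that has a directed cycle together with a source or an outlet.

On an acyclic graph the relative weights at each confluence can be prescribed, as Theorem 3 will show. On an Eulerian graph they may be forced by the geometry.

**Example 1.** Let $\Gamma$ consist of $n$ loops at one vertex, and let $B_{ef}=\beta_f$. Then
$$C_{ef}=\frac{\beta_fe^{-\kappa\ell_f}}{1-\sum_z\beta_ze^{-\kappa\ell_z}}.$$
By Lemma 2, constant variance requires all these entries to equal the positive root $c$ of $c^2\sum_f\Lambda_f=1+2c$. The only positive stable mixing solution is therefore $\beta_f=ce^{\kappa\ell_f}/(1+nc)$.

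Neither positivity nor stability can be omitted from Theorem 1.

**Example 2.** Let a source edge $e_0$ enter a vertex that carries two loops $e_1,e_2$ of length $\ell$, where $\Lambda_1=e^{2\kappa\ell}-1<1/4$. This graph is neither acyclic nor Eulerian. For $x\in\{1/4,-2\}$, take the loop block of $M$ to be
$$\frac1{1-x^2}\begin{pmatrix}-x^2&x\\x&-x^2\end{pmatrix},\qquad\text{so that the loop block of }(I-M)^{-1}\text{ is }\begin{pmatrix}1&x\\x&1\end{pmatrix}.$$
Put $B_{10}=B_{20}=b_0>0$, with $x^2\Lambda_1+b_0^2(1+x)^2=1$. Solving (1) gives
$$u_1(0)=b_0(1+x)\,u_0(\ell_0)+x\tau^{-1}\int_0^\ell e^{\kappa s}\,dW_2(s).$$
This variable has variance $\sigma^2$ and is independent of $W_1$. The second loop is symmetric, so the variance is constant. For $x=1/4$ the condition is stable but has negative entries. For $x=-2$ it is positive but has $\rho(M)=2$, and the loops are negatively correlated with their inflow.

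### 4.2 All other orders

**Theorem 2.** *Let $\alpha>1/2$, $\alpha\ne1$, and let $B$ be positive and stable. The field (3) has constant variance if and only if both of the following hold:*

1. *$\Gamma$ is braid-free or a directed cycle;*
2. *$\sum_fB_{ef}^2=1$ for every $e\notin\mathcal E_-$.*

The second requirement is $K_2$, with proportions that may depend on the outgoing edge. Hence, for $\alpha\neq1$, no positive stable condition attains constant variance on a graph where square-root weighting fails to do so. Within the family (3), only the exponential kernel can have constant variance on a river that flows around an island and continues downstream.

## 5 The optimal variance ratio

### 5.1 A condition that loses at most a factor of two

When Theorem 1 rules out constant variance, one can still ask for the correct variance at the start of every edge. This determines the scale of each row of $B$.

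**Theorem 3.** *Let $\alpha=1$ and let $P$ be any positive forward condition, not necessarily stable. There are unique numbers $s_e>0$, $e\notin\mathcal E_-$, such that $B_{ef}=s_eP_{ef}$ is stable and $V_e(0)=1$ for all $e$. With $a_e=e^{-\kappa\ell_e}$, this condition satisfies*
$$1\ \le\ V_e(t)=1+2C_{ee}(1-e^{-2\kappa t})\ \le\ 1+2a_e\sqrt{1-a_e^2}\ \le\ 2.\tag{9}$$
*In particular, $V_e\equiv1$ on every edge that lies on no directed cycle. If $P$ is mixing, so is $B$.*

For $P=K_2$ on a tree, uniqueness gives $s_e=1$. The rescaled condition therefore extends the exponential tail-up model to a well-posed model on every graph. It is a forward condition, so the sparse likelihood of Bolin et al. (2026, Section 6) applies once the scales, which depend on $\kappa$, have been computed.

On an acyclic graph the scales are found one at a time in topological order. This is the internal standardisation used for acyclic structural equation models by Ormaniec et al. (2024). The new content of Theorem 3 is existence, uniqueness and the bound (9) in the presence of feedback.

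### 5.2 Lower bounds

Let $\Gamma_{L,T}$ consist of a loop of length $L$ at a vertex $v$ and an edge of length $T$ from $v$ to an outlet.

**Theorem 4.** *Fix $\kappa>0$.*

1. *Let $\alpha=1$ and $L=(2\kappa)^{-1}\log2$. Every forward condition on $\Gamma_{L,T}$ with $I-M$ invertible, whether or not it is positive or stable, satisfies*
$$\mathcal R(u)\ge2-4e^{-2\kappa T}.$$
2. *Let $\alpha>1/2$, $\alpha\ne1$. For every $R<\infty$ there are $L,T>0$ such that every positive stable forward condition on $\Gamma_{L,T}$ satisfies $\mathcal R(u)>R$.*

Combining Theorems 3 and 4, and letting $T\to\infty$ in the first bound, gives the optimal constant.

**Corollary 2.** *For $\kappa>0$ and $\alpha>1/2$, with the infimum taken over positive stable forward conditions,*
$$\sup_\Gamma\ \inf_B\ \mathcal R(u)=\begin{cases}2,&\alpha=1,\\ \infty,&\alpha\ne1.\end{cases}$$

**Remark 1.** The lower bounds persist for a loop fed by a weak source. Suppose that no positive stable condition on $\Gamma_{L,T}$ has $\mathcal R\le R$. Add a source edge entering $v$, and prescribe its coefficient to be $\delta$ times that of the loop in each row. For all sufficiently small $\delta>0$, no positive stable condition of this form has $\mathcal R\le R$. The proof is in Appendix A.4.

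**Remark 2.** The ratio refers to a fixed vertex set. By (9), it can be reduced for $\alpha=1$ by inserting many vertices of degree two and rescaling there. This introduces jumps of the field inside the original edges. By Theorem 1, it never gives constant variance on a graph that is neither acyclic nor Eulerian.

## 6 Discussion

Under positive stable forward conditions, the constant-variance property of the first-order model extends from trees to acyclic and Eulerian graphs, and to no others. Elsewhere it holds up to a sharp factor of two. Both extensions rely on the exponential kernel. It makes all upstream contributions decay at the same rate along an edge, so that one scale factor can correct them together.

This matters for the construction of smoother directed models. To have nearly constant variance on all networks, such a model must depart from (3) with positive stable coefficients. Possible departures are a spatially varying $\tau$, or vertex conditions that couple values and derivatives. We have not studied these, nor non-forward conditions such as continuity at a confluence. We have also not analysed the cost of computing the scales in Theorem 3 on large cyclic graphs.

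## References

Berman, A. and Plemmons, R. J. (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

Bolin, D., Riera-Segura, L. and Simas, A. B. (2025). A new class of non-stationary Gaussian fields with arbitrary smoothness on metric graphs. arXiv:2501.11738.

Bolin, D. and Simas, A. B. (2026). Whittle–Matérn metrics and isotropic Gaussian processes on compact metric graphs. arXiv:2610.35732.

Bolin, D., Simas, A. B., Karlsson Strandh, E. and Wallin, J. (2026). Gaussian processes on directed metric graphs. arXiv:2609.01435.

Bolin, D., Simas, A. B. and Wallin, J. (2023). Markov properties of Gaussian random fields on compact metric graphs. arXiv:2304.03190.

Johnson, C. R. and Smith, R. L. (1999). Path product matrices. *Linear and Multilinear Algebra* 46, 177–191.

Le Jan, Y. (2015). Markov loops, free field and Eulerian networks. *Journal of the Mathematical Society of Japan* 67, 1671–1680.

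Marchesin, L., Menafoglio, A. and Secchi, P. (2026). A convolution process for sea surface temperature hot-spot identification in the Mediterranean Sea. arXiv:2605.04921.

Ormaniec, W., Sussex, S., Lorch, L., Schölkopf, B. and Krause, A. (2024). Standardizing structural causal models. arXiv:2406.11601.

Ver Hoef, J. M. and Peterson, E. E. (2010). A moving average approach for spatial statistical models of stream networks. *Journal of the American Statistical Association* 105, 6–18.

Ver Hoef, J. M., Peterson, E. and Theobald, D. (2006). Spatial statistical models that use flow and stream distance. *Environmental and Ecological Statistics* 13, 449–464.

## Appendix A: Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** By continuity of the spectral radius, $B$ remains stable for some $\kappa'\in(0,\kappa)$. Hence
$$\sum_\omega w(\omega)e^{-\kappa'|\omega|}<\infty.\tag{10}$$
For $l\ge0$, the norm of $g(\cdot+l)$ in $L_2(-\max_z\ell_z,\infty)$ is $O(e^{-\kappa'l})$. The same bound holds for its analytic extension, uniformly on compact subsets of $\{\operatorname{Re}x>0\}$. This proves square integrability and analyticity.

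Removing the first or the last edge of a walk gives
$$H_{ef}(x)-\delta_{ef}\,g(x)=\sum_zH_{ez}(x+\ell_f)B_{zf}=\sum_zB_{ez}H_{zf}(x+\ell_z).\tag{11}$$
If $e\notin\mathcal E_-$, then $g(-s)=0$ on $I_e$. The last expression in (11) therefore gives $u_e(0)=\sum_zB_{ez}u_z(\ell_z)$.

Let $\alpha=1$, so that $\sigma g(x)=\tau^{-1}e^{-\kappa x}$ for $x>0$. A walk from $f$ with $k\geq1$ has $|\omega|\ge\ell_f$. Its contribution to $u_e(t)$ is thus $e^{-\kappa t}$ times its contribution to $u_e(0)$. The same is true of the noise on $(-\infty,0)$ on a source edge. Consequently
$$u_e(t)=e^{-\kappa t}u_e(0)+\tau^{-1}\int_0^te^{-\kappa(t-s)}\,dW_e(s).$$
The source values have variance $\sigma^2$ and depend only on the noise on the negative half-lines. So $u$ solves (1). ∎

### A.2 Proofs for Section 3

**Proof of Proposition 1.** The Itô isometry gives
$$V_e(t)=\sum_f\int_{t-\ell_f}^\infty H_{ef}(x)^2\,dx-\int_t^\infty\bigl(H\Pi H^\top\bigr)_{ee}(x)\,dx.$$
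Put $H^\circ=H-gI$. By (11), $H^\circ_{ef}(x-\ell_f)=(H(x)B)_{ef}$. The first sum therefore equals
$$\int_t^\infty\bigl(HBB^\top H^\top\bigr)_{ee}(x)\,dx+\int_{t-\ell_e}^\infty\bigl(g^2+2gH^\circ_{ee}\bigr)(x)\,dx.$$
Since $t-\ell_e\le0$ and $g$ vanishes on the negative half-line, the last integral is $1+2\varphi_e$. This proves (4).

The rotation $(e_0,\dots,e_k)\mapsto(e_1,\dots,e_k,e_1)$ is a bijection from the closed walks whose first edge enters $v$ to those whose first edge leaves $v$. It preserves weight and length, which proves (5). ∎

**Proof of Corollary 1.** By (4), $V_e$ is constant exactly when $q_e=0$ on $(0,\ell_e)$. By analyticity this is equivalent to $q_e=0$ on $(0,\infty)$, and then $V_e\equiv1+2\varphi_e$. This proves the equivalence.

If the common value of the $\varphi_e$ is zero, positivity of the weights and of $m_\alpha$ shows that there are no closed walks. If it is not zero, (5) shows that all in- and out-degrees agree. ∎

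**Proof of Lemma 2.** Let $\zeta_f=\tau^{-1}\int_0^{\ell_f}e^{-\kappa(\ell_f-s)}dW_f(s)$. Let $\xi$ contain the source values, with zeros in the other coordinates. Then
$$\eta=B(A\eta+\zeta)+\xi,\qquad\text{so}\qquad\eta=G(B\zeta+\xi).\tag{12}$$
The vectors $\zeta$ and $\xi$ are independent, with covariances $\sigma^2(I-A^2)$ and $\sigma^2(I-\Pi)$. Thus
$$\Sigma=G\,(I-\Pi+BB^\top-MM^\top)\,G^\top.$$
The first form in (6) follows from $BB^\top-MM^\top=M\Lambda M^\top$ and $GM=C$. The second follows from
$$G(I-MM^\top)G^\top=GG^\top-CC^\top=G+G^\top-I.$$
Finally, $H(x)=g(x)G$ for $x>0$ and $m_1(l)=e^{-\kappa l}$, so (4) becomes (7). ∎

**Proof of Proposition 2.** We start from the walk decomposition behind the path product inequality for inverse M-matrices (Johnson and Smith, 1999). Weight walks as in (2). Let $F_{fz}$ be the total weight of the walks from $z$ to $f$ in which $f$ occurs only at the end.

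Splitting at the first occurrence of $f$ shows that the walks from $z$ to $e$ that contain $f$ have total weight $G_{ef}F_{fz}$. Likewise $G_{fz}=G_{ff}F_{fz}$. Hence
$$G_{ez}-hG_{fz}=\sum_{\omega:z\to e,\ f\notin\omega}w(\omega)e^{-\kappa|\omega|}\ \ge\ 0.\tag{13}$$
The matrix with rows $y_e$ equals $G\,[\,I-\Pi,\ M\Lambda^{1/2}\,]$, and the second factor is nonnegative. So (13) gives $y_e-hy_f\ge0$. For $z=e$, the sum in (13) includes the walk $(e)$, which gives $(1-hh')G_{ee}\ge1$. Exchanging $e$ and $f$ gives $y_f-h'y_e\ge0$ and $(1-hh')G_{ff}\ge1$.

Since $X$ has zero diagonal, (6) yields
$$\Sigma_{ee}=2G_{ee}-1,\qquad\Sigma_{ff}=2G_{ff}-1,\qquad\Sigma_{ef}=hG_{ff}+h'G_{ee}+X_{ef}.$$
Therefore
$$
\begin{aligned}
\langle y_e-hy_f,\ y_f-h'y_e\rangle&=(1+hh')\Sigma_{ef}-h'\Sigma_{ee}-h\Sigma_{ff}\\
&=(1+hh')X_{ef}-h'\{(1-hh')G_{ee}-1\}-h\{(1-hh')G_{ff}-1\}.
\end{aligned}
$$
Both expressions in braces are nonnegative. This proves (8), and hence $X_{ef}\ge0$. ∎

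### A.3 Proofs for Section 4

**Proof of Theorem 1.** Necessity is Corollary 1. For acyclic graphs, sufficiency follows from Theorem 3 with $P=K_2$; the proof of that theorem does not use the present one. Let $\Gamma$ be Eulerian. We first make the diagonal of $C$ constant, and then use a diagonal similarity to make the diagonal of $X$ vanish.

*Step 1: for every $c>0$ there is a positive stable mixing condition, depending continuously on $c$, with $C_{ee}=c$ for all $e$.*

For $\theta\in\mathbb R^{\mathcal E}$, let $M_{ef}=e^{\theta_f}$ when $\operatorname{tail}(e)=\operatorname{head}(f)$, and $M_{ef}=0$ otherwise. We apply moment matching to the total mass of the associated loop measure (see Le Jan, 2015),
$$F(\theta)=\sum_{k\ge1}\frac{\operatorname{tr}M^k}{k}=\sum_{\omega=(e_0,\dots,e_k)\text{ closed}}\frac1k\,e^{\langle n_\omega,\theta\rangle}.$$
Here $n_\omega$ counts the occurrences of each edge among $e_0,\dots,e_{k-1}$. The function $F$ is convex and lower semicontinuous. It is finite exactly on the open set $\{\rho(M)<1\}$, where it equals $-\log\det(I-M)$. On that set,
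$$\partial F/\partial\theta_f=(GM)_{ff}=C_{ff}.$$

Let $\mathcal Z$ be the vector space of real circulations. Since $\Gamma$ is Eulerian, $\mathbf 1\in\mathcal Z$. Every nonnegative circulation is a nonnegative combination of the indicator vectors $n_\gamma$ of simple directed cycles. Adding a large multiple of $\mathbf 1$ to a circulation shows that the $n_\gamma$ span $\mathcal Z$. Decomposing $\mathbf 1-\epsilon\sum_\gamma n_\gamma$ for small $\epsilon>0$ shows that $\mathbf 1=\sum_\gamma\mu_\gamma n_\gamma$ with all $\mu_\gamma>0$. Thus
$$F(\theta)-c\langle\mathbf 1,\theta\rangle\ \ge\ \sum_\gamma\bigl\{e^{\langle n_\gamma,\theta\rangle}-c\mu_\gamma\langle n_\gamma,\theta\rangle\bigr\}.$$
The right side tends to infinity as $|\theta|\to\infty$ in $\mathcal Z$. The left side is finite at large negative multiples of $\mathbf 1$, so it has a minimiser $\theta(c)\in\mathcal Z$, at which $\rho(M)<1$.

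The Hessian of $F$ dominates $\sum_\gamma e^{\langle n_\gamma,\theta\rangle}n_\gamma n_\gamma^\top$, which is positive definite on $\mathcal Z$. So the minimiser is unique, and it is continuous in $c$ by the implicit function theorem. At the minimiser, the vector $(C_{ee}-c)_e$ is orthogonal to $\mathcal Z$. It also belongs to $\mathcal Z$, by (5) with $\alpha=1$. It is therefore zero.

*Step 2: choice of $c$.*

Since $\Gamma$ is strongly connected, all entries of $C=C(c)$ are positive. Let $\lambda(c)$ be the Perron root of the matrix $(C_{ef}^2\Lambda_f)_{e,f}$. It is continuous in $c$. It is at least $c^2\min_f\Lambda_f$, so $\lambda(c)>1+2c$ for large $c$.

The matrix $(C_{ef}^2)$ is a principal submatrix of the nonnegative matrix $C\otimes C$. Hence
$$\lambda(c)\le\rho(C)^2\max_f\Lambda_f,\qquad\rho(C)=\frac{\rho(M)}{1-\rho(M)}.$$
For every $k\ge1$ we have $0\le\operatorname{tr}M^k\le\operatorname{tr}C=c|\mathcal E|$. By Newton's identities, all eigenvalues of $M$ tend to zero as $c\to0$. Thus $\lambda(c)\to0$, and there is a $c>0$ with $\lambda(c)=1+2c$.

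*Step 3: rescaling.*

For this $c$, let $(d_e^2)_e$ be a Perron vector, with $d_e>0$, and put $D=\operatorname{diag}(d_e)$. The condition with transfer matrix $M'=D^{-1}MD$ is positive and stable, and $C'=D^{-1}CD$ has constant diagonal $c$. There are no sources, so (6) gives
$$\Sigma'_{ee}=d_e^{-2}\sum_fC_{ef}^2\Lambda_fd_f^2=1+2c.$$
Hence $X'_{ee}=0$, and (7) gives $V_e\equiv1+2c$.

Edges with a common tail have equal rows in $M$, and hence in $C=MG$. They therefore have equal $d_e$, so the new condition is mixing. ∎

**Proof of Theorem 2.** Suppose first that $\Gamma$ is braid-free. If $f\ne f'$ and $\Delta_{ff'}\ne0$, then $f$ and $f'$ both follow some edge $z$. They cannot both have a walk to $e$, since this would give two walks from $z$ to $e$. Therefore
$$q_e(x)=\sum_f\Delta_{ff}H_{ef}(x)^2,\qquad X_{ee}=\sum_f\Delta_{ff}G_{ef}^2.\tag{14}$$
On any graph, the second requirement of the theorem says that $\Delta$ has zero diagonal.

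*Sufficiency.* In the braid-free case, $q_e=0$ by (14), and $\varphi=0$. On a directed cycle, $B$ is a permutation matrix, so $\Delta=0$, and $\varphi$ is constant by (5). Corollary 1 applies in both cases.

*Necessity.* Assume that the variance is constant. By Corollary 1, $q_e\equiv0$ and $\Gamma$ is acyclic or Eulerian. We expand $q_e$ at infinity. Taylor's formula and (10) give
$$\frac{H_{ef}(x)}{g(x)}=\sum_{\omega:f\to e}w(\omega)e^{-\kappa|\omega|}\Bigl(1+\frac{|\omega|}x\Bigr)^{\alpha-1}=G_{ef}-\frac{\alpha-1}{x}\,\partial_\kappa G_{ef}+O(x^{-2}),$$
where the derivative is taken with $B$ fixed. With $D_\ell=\operatorname{diag}(\ell_e)$, we have $-\partial_\kappa G=GMD_\ell G=CD_\ell G$. Consequently
$$0=\frac{q_e(x)}{g(x)^2}=X_{ee}+\frac{2(\alpha-1)}{x}\sum_fC_{ef}\ell_fX_{fe}+O(x^{-2}).$$
The constant term shows that $X$ has zero diagonal, so $X\ge0$ entrywise by Proposition 2. Since $\alpha\ne1$, the sum vanishes too. Its terms are nonnegative and $X$ is symmetric, so
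$$X_{ef}=0\quad\text{whenever}\quad C_{ef}>0.\tag{15}$$

If $\Gamma$ is Eulerian, all entries of $C$ are positive. Then $X=0$, and hence $BB^\top=I$. By positivity, two distinct edges with a common tail would have rows with a positive inner product. So every out-degree is one, and both requirements hold.

Now let $\Gamma$ be acyclic, and suppose that there are two distinct walks with the same first edge $z$ and the same last edge. Neither is a final segment of the other, because there are no closed walks. After shortening their common final segment, we may assume that they end in $(f,e)$ and $(f',e)$ with $f\ne f'$.

A walk enters $\operatorname{tail}(e)$ at most once, so the second walk avoids $f$. In particular $z\ne f$, and also $z\ne e$. By (13),
$$C_{ez}-hC_{fz}=G_{ez}-hG_{fz}>0,\qquad C_{fz}=G_{fz}>0.$$
There is no walk from $e$ to $f$, so $h'=0$. Keeping one coordinate in (8) gives
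$$X_{ef}\ge\Lambda_z(C_{ez}-hC_{fz})C_{fz}>0.$$
This contradicts (15), because $C_{ef}>0$. Thus $\Gamma$ is braid-free.

In a topological order, the matrix $(G_{ef}^2)$ is triangular with unit diagonal. Since all $X_{ee}$ vanish, (14) gives $\Delta_{ff}=0$ for every $f$. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 3.** Put $\mathcal E'=\mathcal E\setminus\mathcal E_-$, which we may assume is nonempty, and write $s_e=e^{\theta_e}$. Let $\Omega\subset\mathbb R^{\mathcal E'}$ be the set of $\theta$ for which $B$ is stable. It is open and nonempty. It is connected because decreasing a coordinate preserves stability. By (6),
$$\Sigma_{ee}\ \ge\ \sum_fC_{ef}^2\Lambda_f,\tag{16}$$
which is positive for $e\in\mathcal E'$. On source edges $\Sigma_{ee}=1$. We show that
$$\Psi:\Omega\to\mathbb R^{\mathcal E'},\qquad\Psi(\theta)=(\log\Sigma_{ee})_{e\in\mathcal E'},$$
is a bijection. The required scales then correspond to $\Psi^{-1}(0)$.

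*Step 1: $\Psi$ is a local diffeomorphism.*

Differentiating (12) shows that $(I-M)\,\partial\eta/\partial\theta_f$ has $\eta_f$ in coordinate $f$ and zeros elsewhere. Hence
$$\frac{\partial\eta_e}{\partial\theta_f}=G_{ef}\eta_f,\qquad\frac{\partial\Sigma_{ee}}{\partial\theta_f}=2G_{ef}\Sigma_{ef}.$$
It suffices to show that the principal submatrices of the entrywise product $G\circ\Sigma$ are invertible.

We use diagonal stability of M-matrices (Berman and Plemmons, 1994, Chapter 6), and recall the argument. Let $x=G\mathbf 1$, $x'=G^\top\mathbf 1$ and $D=\operatorname{diag}(x'_e/x_e)$. The symmetric matrix $Q=D(I-M)+(I-M)^\top D$ has nonpositive off-diagonal entries, and $Qx=D\mathbf 1+\mathbf 1>0$. Thus $\operatorname{diag}(x)\,Q\operatorname{diag}(x)$ is strictly diagonally dominant with positive diagonal, and $Q$ is positive definite. So is $G^\top QG=DG+G^\top D$.

Choose $\epsilon>0$ with $DG+G^\top D\succeq\epsilon I$. The Schur product theorem gives
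$$D(G\circ\Sigma)+(G\circ\Sigma)^\top D=(DG+G^\top D)\circ\Sigma\ \succeq\ \epsilon\operatorname{diag}(\Sigma_{ee})\ \succ\ 0.$$
This inequality passes to principal submatrices and implies their invertibility.

*Step 2: $\Psi$ is proper.*

Suppose that $\Psi(\theta^n)$ is bounded. The source rows of $C$ vanish, so (16) shows that $C(\theta^n)$ is bounded. Since $0\le M\le C$, the scales are bounded. Along a subsequence they converge to some $s\in[0,\infty)^{\mathcal E'}$.

The numbers $\rho(C)=\rho(M)/(1-\rho(M))$ are bounded, so the limiting condition is stable. If $s_e=0$, then $\eta_e=0$ in the limit. By continuity of (12) this would give $\Sigma_{ee}\to0$, a contradiction. The subsequence therefore converges in $\Omega$.

A proper local diffeomorphism from a nonempty connected manifold to $\mathbb R^{\mathcal E'}$ is a covering map. Since $\mathbb R^{\mathcal E'}$ is simply connected, $\Psi$ is a bijection.

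*Step 3: the bound.*

When $\Sigma_{ee}=1$, (6) gives $X_{ee}=-2C_{ee}$, and (7) gives the equality in (9). By (16),
$$0\le C_{ee}\le\Lambda_e^{-1/2}=\frac{a_e}{\sqrt{1-a_e^2}}.$$
Together with $1-e^{-2\kappa t}\le1-a_e^2$, this proves (9). If $e$ lies on no directed cycle, then $C_{ee}=0$.

Finally, let $P$ be mixing and let $e,e'$ have the same tail. Then $\eta_e/s_e=\eta_{e'}/s_{e'}$, and equality of the variances forces $s_e=s_{e'}$. ∎

**Proof of Theorem 4.** Label the loop $1$ and the outlet edge $2$, and write $b=B_{11}$ and $b'=B_{21}$.

*Part 1.* Put $a=e^{-\kappa L}=2^{-1/2}$ and $d=e^{-2\kappa T}$. We may assume that $d<1/2$ and $\mathcal R(u)\le2$. Invertibility of $I-M$ means that $ab\ne1$. Put $p=ab/(1-ab)$.

Solving $u_1(0)=bu_1(L)$ and $u_1(L)=au_1(0)+\zeta_1$, where $\operatorname{Var}\zeta_1=\sigma^2/2$, gives
$$V_1(0)=p^2,\qquad V_1(L)=(1+p)^2/2.$$
The largest of the three numbers $p^2$, $(1+p)^2/2$ and $1$ is at least twice the smallest:

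- if $p\ge1$ or $p\le-2$, one of the first two is at least $2$;
- if $-2\le p\le0$, the second is at most $1/2$;
- if $0<p\le1$, the second is at least twice the first.

The value $u_2(0)$ is independent of $W_2$, so $V_2(T)=dV_2(0)+1-d$. Since $0\le V_2(0)\le2V_2(T)$, we obtain
$$1-2d\le V_2(T)\le(1-2d)^{-1}.$$
Replacing the number $1$ by $V_2(T)$ in the comparison above gives $\mathcal R(u)\ge2(1-2d)$.

*Part 2.* Stability means that $r=be^{-\kappa L}<1$. Define
$$S(x)=\sum_{k\ge0}b^kg(x+kL),\qquad N(t)=\int_0^LS(t+x)^2\,dx.$$
Then $H_{11}(x)=S(x)$, $H_{21}(x)=b'S(x+L)$ and $H_{22}=g$. So, for every $\alpha>1/2$,
$$V_1(L)=N(0),\qquad V_2(t)=(b')^2N(t)+\int_0^tg^2.\tag{17}$$

Fix $R\ge1$. Choose $T\ge1$ so large that $\vartheta=\max(1,T^{\alpha-1})e^{-\kappa(T-1)}$ satisfies $\vartheta^2R\le1/2$. Suppose, for a contradiction, that there are positive stable conditions with $\mathcal R(u)\le R$ along a sequence $L\to0$.

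We first bound the overall level of the variance. For $x\ge0$ we have $g(T+x)\le\vartheta g(1+x)$, so $N(T)\le\vartheta^2N(1)$. Hence
$$V_2(T)\le\vartheta^2V_2(1)+1\le\tfrac12V_2(T)+1.$$
Also $V_2(T)\ge v_0:=\int_0^1g^2$. It follows that
$$v_0/R\le V_e(t)\le2R\qquad\text{for all }(e,t).\tag{18}$$

Next we show that the effective memory of the loop tends to zero. Let $J$ be geometric, with $\mathsf P(J=k)=(1-r)r^k$ for $k\geq0$. Put $U=(J+1)L$ and $\varepsilon=\mathsf EU=L/(1-r)$. The inequality $(k+1)^j\le(k+1)\cdots(k+j)$ gives $\mathsf EU^j\le j!\,\varepsilon^j$ for integers $j\ge1$. For $x>0$,
$$S(x)=k_\alpha e^{-\kappa x}\,\frac{\varepsilon}{L}\,\mathsf E(x+JL)^{\alpha-1}.$$
Thus, for $L\le1$ and $0\le t\le1$,
$$N(t)\asymp\frac{\varepsilon^2}{L}\,n(t),\qquad n(t)=\frac1L\int_0^L\bigl\{\mathsf E(t+x+JL)^{\alpha-1}\bigr\}^2dx.$$
Here and below the implied constants depend only on $\alpha$ and $\kappa$.

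We have $\mathsf EU^{\alpha-1}\gtrsim\varepsilon^{\alpha-1}$. For $\alpha<1$ this is Jensen's inequality. For $\alpha>1$ it follows from the Paley–Zygmund bound $\mathsf P(U\ge\varepsilon/2)\ge1/8$. Since $U/2\le x+JL\le U$ for $x\in[L/2,L]$, we get
$$n(0)\gtrsim\varepsilon^{2\alpha-2}.\tag{19}$$
By (17) and (18), $2R\ge N(0)\gtrsim\varepsilon^{2\alpha}/L$. Hence $\varepsilon\to0$.

If $\alpha>1$, the moment bound gives $n(0)\le(\mathsf EU^{\alpha-1})^2\lesssim\varepsilon^{2\alpha-2}$, while $n(1)\ge1$. Therefore
$$R\ge\frac{V_2(1)}{V_2(0)}\ge\frac{N(1)}{N(0)}\gtrsim\varepsilon^{2-2\alpha}\to\infty,$$
a contradiction.

If $\alpha<1$, then $n(t)\le t^{2\alpha-2}$ for $t\in(0,1]$. For each fixed such $t$, (18) and (19) give
$$(b')^2N(t)=V_2(0)\,\frac{N(t)}{N(0)}\lesssim R\,(\varepsilon/t)^{2-2\alpha}\to0.$$
Then (17) and (18) imply $v_0/R\le\int_0^tg^2$ for every $t\in(0,1]$. This is false for small $t$. ∎

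**Proof of Remark 1.** Suppose that there are such conditions with $\mathcal R\le R$ along a sequence $\delta\to0$. On the source edge $V\equiv1$, so all values of $V$ lie in $[1/R,R]$.

The source adds nonnegative terms to (17). Hence $N(0)\le R$ and $(b')^2N(0)\le R$. Now $N(0)\ge\int_0^Lg^2$, and $N(0)\to\infty$ as $b\uparrow e^{\kappa L}$, because $\sum_kk^{\alpha-1}$ diverges. So a subsequence of $(b,b')$ converges in $[0,e^{\kappa L})\times[0,\infty)$.

Along this subsequence the source contributes $O(\delta^2)$ to the variances on the other two edges. The limit is thus a stable condition on $\Gamma_{L,T}$ with all values of $V$ in $[1/R,R]$. It is positive because $V_1(0)$ and $V_2(0)$ are nonzero. Its ratio is at most $R$, since each inequality $V_e(t)\le RV_f(s)$ passes to the limit. This contradicts the assumption. ∎
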